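# A short proof of the a posteriori error estimate for inexact solutions of the contact problem between two membranes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dabaghi, Martin, and Vohralík proved a guaranteed bound on the energy error for the contact problem between two membranes. It holds at every step of an inexact semismooth Newton method, although the iterates may violate the constraints. Their proof projects the iterate onto the admissible set by means of an auxiliary variational inequality. We show that this construction can be dropped: it suffices to test the original inequality once and to expand one square. As in their theorem, the approximate displacements are $H^1$ functions with the exact boundary values, and equilibrated fluxes and an admissible potential reconstruction are given. We recover their estimate with the same constants, for all polynomial degrees, through an intermediate bound that is never larger.

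**Keywords:** variational inequality, contact problem, a posteriori error estimate, equilibrated flux, inexact solver

## 1 Introduction

Consider a discretized unilateral problem: find $\boldsymbol X_h\in\mathbb R^n$ with

$$
\mathbb E\boldsymbol X_h=\boldsymbol F,\qquad \boldsymbol 0\le \boldsymbol K(\boldsymbol X_h)\perp \boldsymbol G(\boldsymbol X_h)\ge \boldsymbol 0, \tag{1}
$$

where $\mathbb E$ is a matrix and $\boldsymbol K$, $\boldsymbol G$ are affine maps. After $k$ semismooth Newton steps and $i$ steps of an inner linear solver, one has a vector $\boldsymbol X_h^{k,i}$ that may satisfy none of the conditions in (1). To decide when to stop, one wants a computable bound on the distance between the function it represents and the solution of the continuous problem.

Dabaghi, Martin, and Vohralík [9] obtained such a bound for two membranes with displacements $u_1,u_2$ and contact force $\lambda$ on a polygon $\Omega\subset\mathbb R^2$:

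$$
\begin{cases}
-\mu_1\Delta u_1-\lambda=f_1,\quad -\mu_2\Delta u_2+\lambda=f_2 &\text{in }\Omega,\\
u_1-u_2\ge0,\quad \lambda\ge0,\quad (u_1-u_2)\lambda=0 &\text{in }\Omega,\\
u_1=g,\quad u_2=0&\text{on }\partial\Omega.
\end{cases} \tag{2}
$$

Their estimate, [9, Theorem 5.1], assumes equilibrated fluxes and an admissible potential reconstruction, and it is the basis of their adaptive algorithm. The purpose of this note is to prove it more simply. The local efficiency of the estimators, [9, Theorem 7.2], is a separate result that we do not revisit.

Error bounds by equilibrated fluxes originate with Prager and Synge [16]; local flux constructions were given by Destuynder and Métivet [10] and by Braess and Schöberl [7]. For obstacle problems, we refer to Veeser [18], Braess, Hoppe, and Schöberl [6], and Repin and Valdman [17], as well as to Bobkov and Pastukhova [5], who treat admissible approximations by monotonicity alone. Ben Belgacem, Bernardi, Blouza, and Vohralík [3] analyzed (2) for linear elements and exact solvers, in which case the constraints hold. Ben Gharbia, Ferzly, Vohralík, and Yousef [4] later considered finite volumes with a smoothing Newton method.

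The difficulty in [9] is that the approximation $\boldsymbol u_h$ need not be admissible, so it cannot serve as a test function. It is overcome there by projecting $\boldsymbol u_h$ onto the admissible set. This parallels the usual treatment of nonconforming methods for linear problems, see Kim [13] and Ern and Vohralík [11]. The projection is not computable, and it must afterwards be compared with both the exact solution $\boldsymbol u$ and the computable reconstruction $\boldsymbol s_h$.

We test with $\boldsymbol s_h$ itself and use, for the energy product $a$ and its norm, the identity

$$
|||\boldsymbol u-\boldsymbol u_h|||^2=|||\boldsymbol s_h-\boldsymbol u_h|||^2+2a(\boldsymbol u-\boldsymbol u_h,\boldsymbol u-\boldsymbol s_h)-|||\boldsymbol u-\boldsymbol s_h|||^2. \tag{3}
$$

Estimating the middle term produces a multiple of the unknown quantity $|||\boldsymbol u-\boldsymbol s_h|||$, which the last term absorbs.

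Identity (3) is the law of cosines, known in optimization as the quadratic case of the three-point identity of Chen and Teboulle [8]. The work closest in spirit is that of Gazca-Orozco [12]. There, an arbitrary conforming function is inserted into a duality identity, and a Young-type inequality gives bounds for nonconforming fields up to a constant; obstacle problems with a multiplier of the wrong sign are also treated. Our residual bound is standard, and the estimators and the splitting of the multiplier come from [9]. The contribution here is the observation that (3) replaces the entire projection argument with no loss in any constant.

Section 2 fixes the setting and Section 3 states the hypotheses on the reconstructions. Section 4 contains the estimate, its proof, and two consequences. Section 5 concludes.

## 2 Model problem and its finite element approximation

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain of diameter $h_\Omega$, and let $\mathcal T_h$ be a conforming mesh of $\Omega$ by triangles $K$ of diameter $h_K$. We write $(\cdot,\cdot)_{\mathcal O}$ and $\|\cdot\|_{\mathcal O}$ for the $L^2(\mathcal O)$ product and norm, and $\overline v_K$ for the mean of $v$ on $K$. Apart from the Green formula and the Cauchy–Schwarz inequality, the proof of the estimate uses only the two Poincaré inequalities whose constants appear in its statement:

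$$
\|v\|_\Omega\le C_{\rm PF}h_\Omega\|\nabla v\|_\Omega\qquad\forall v\in H_0^1(\Omega), \tag{4a}
$$

$$
\|v-\overline v_K\|_K\le \frac{h_K}{\pi}\|\nabla v\|_K\qquad\forall v\in H^1(K),\ K\in\mathcal T_h. \tag{4b}
$$

One may take $C_{\rm PF}=1$. For (4b), see Payne and Weinberger [15] and Bebendorf [1].

### 2.1 Continuous problem

Let $\mu_1,\mu_2,g$ be positive constants and let $f_1,f_2\in L^2(\Omega)$. Set

$$
\boldsymbol V_0:=[H_0^1(\Omega)]^2,\qquad \boldsymbol V_g:=(g,0)+\boldsymbol V_0,\qquad \boldsymbol{\mathcal K}_g:=\{\boldsymbol v\in\boldsymbol V_g:\ v_1\ge v_2\text{ a.e. in }\Omega\},
$$

$$
a(\boldsymbol u,\boldsymbol v):=\sum_{\alpha=1}^2\mu_\alpha(\nabla u_\alpha,\nabla v_\alpha)_\Omega,\qquad b(\boldsymbol v,\chi):=(\chi,v_1-v_2)_\Omega,\qquad l(\boldsymbol v):=\sum_{\alpha=1}^2(f_\alpha,v_\alpha)_\Omega .
$$

The energy norm is given by $|||\boldsymbol v|||_{\mathcal O}^2:=\sum_\alpha\mu_\alpha\|\nabla v_\alpha\|_{\mathcal O}^2$, with the index omitted for $\mathcal O=\Omega$. The displacement in (2) is the unique $\boldsymbol u\in\boldsymbol{\mathcal K}_g$ such that

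$$
a(\boldsymbol u,\boldsymbol v-\boldsymbol u)\ge l(\boldsymbol v-\boldsymbol u)\qquad\forall\boldsymbol v\in\boldsymbol{\mathcal K}_g, \tag{5}
$$

see [2, 14].

Put $C_b:=h_\Omega C_{\rm PF}(\mu_1^{-1}+\mu_2^{-1})^{1/2}$. For $\boldsymbol v\in\boldsymbol V_0$ and $\chi\in L^2(\Omega)$, (4a) and the Cauchy–Schwarz inequality give

$$
|b(\boldsymbol v,\chi)|\le C_{\rm PF}h_\Omega\|\chi\|_\Omega\big(\|\nabla v_1\|_\Omega+\|\nabla v_2\|_\Omega\big)\le C_b\|\chi\|_\Omega\,|||\boldsymbol v|||. \tag{6}
$$

### 2.2 Approximate solution

An approximate solution is any pair

$$
\boldsymbol u_h=(u_{1h},u_{2h})\in\boldsymbol V_g,\qquad \lambda_h\in L^2(\Omega).
$$

No sign condition is imposed. This covers the iterates $(\boldsymbol u_h^{k,i},\lambda_h^{k,i})$ of [9], which are continuous piecewise polynomials of degree $p\ge1$, at all steps $k,i\ge1$. We therefore omit the indices $k,i$.

For a function $\chi$, we write $\chi^{\rm pos}:=\max\{\chi,0\}$ and $\chi^{\rm neg}:=\min\{\chi,0\}$, so that $\chi=\chi^{\rm pos}+\chi^{\rm neg}$.

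## 3 Flux and potential reconstructions

Let $\Pi_p$ be the $L^2$-orthogonal projection onto discontinuous piecewise polynomials of degree at most $p$ on $\mathcal T_h$.

**Assumption 3.1.** *The fluxes $\boldsymbol\sigma_{1h},\boldsymbol\sigma_{2h}\in\mathbf H({\rm div},\Omega)$ satisfy*

$$
\nabla\cdot\boldsymbol\sigma_{\alpha h}=\Pi_pf_\alpha-(-1)^\alpha\lambda_h,\qquad\alpha\in\{1,2\}, \tag{7}
$$

*and the potential reconstruction $\boldsymbol s_h$ belongs to $\boldsymbol{\mathcal K}_g$.*

**Remark 3.2.** Both conditions are among the hypotheses of [9, Theorem 5.1]; in particular, (7) is Assumption 4.1 there. That theorem also requires $\boldsymbol s_h$ to be piecewise polynomial and each flux to be split into a discretization part and an algebraic part. We need neither requirement.

## 4 A posteriori error estimates

For $K\in\mathcal T_h$ and $\alpha\in\{1,2\}$, the estimators of [9] are

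$$
\begin{aligned}
\eta_{{\rm F},K,\alpha}&:=\big\|\mu_\alpha^{1/2}\nabla u_{\alpha h}+\mu_\alpha^{-1/2}\boldsymbol\sigma_{\alpha h}\big\|_K, &
\eta_{{\rm osc},K,\alpha}&:=\frac{h_K}{\pi}\mu_\alpha^{-1/2}\|f_\alpha-\Pi_pf_\alpha\|_K,\\
\eta_{{\rm C},K}^{\rm pos}&:=2(\lambda_h^{\rm pos},u_{1h}-u_{2h})_K, &
\eta_{{\rm nonc},1,K}&:=|||\boldsymbol s_h-\boldsymbol u_h|||_K,\\
\eta_{{\rm nonc},2,K}&:=C_b\|\lambda_h^{\rm neg}\|_K, &
\eta_{{\rm nonc},3,K}&:=2C_b\|\lambda_h^{\rm pos}\|_\Omega\,|||\boldsymbol s_h-\boldsymbol u_h|||_K .
\end{aligned}
$$

Their global versions are

$$
\eta_1:=\Big\{\sum_{K\in\mathcal T_h}\sum_{\alpha=1}^2(\eta_{{\rm F},K,\alpha}+\eta_{{\rm osc},K,\alpha})^2\Big\}^{1/2}
$$

and $\eta_{{\rm nonc},j}:=\{\sum_K\eta_{{\rm nonc},j,K}^2\}^{1/2}$, that is,

$$
\eta_{{\rm nonc},1}=|||\boldsymbol s_h-\boldsymbol u_h|||,\qquad \eta_{{\rm nonc},2}=C_b\|\lambda_h^{\rm neg}\|_\Omega,\qquad \eta_{{\rm nonc},3}=2C_b\|\lambda_h^{\rm pos}\|_\Omega\,\eta_{{\rm nonc},1}.
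$$

Our main result is:

**Theorem 4.1.** *Let $\boldsymbol u$ solve (5). Let $\boldsymbol u_h\in\boldsymbol V_g$ and $\lambda_h\in L^2(\Omega)$, and let $\boldsymbol\sigma_{1h},\boldsymbol\sigma_{2h},\boldsymbol s_h$ satisfy Assumption 3.1. Then*

$$
|||\boldsymbol u-\boldsymbol u_h|||\le\tilde\eta\le\eta, \tag{8}
$$

*where*

$$
\begin{aligned}
\tilde\eta&:=\Big\{(\eta_1+\eta_{{\rm nonc},2})^2+\eta_{{\rm nonc},1}^2+2b(\boldsymbol s_h,\lambda_h^{\rm pos})\Big\}^{1/2},\\
\eta&:=\Big\{(\eta_1+\eta_{{\rm nonc},1}+\eta_{{\rm nonc},2})^2+\eta_{{\rm nonc},3}+\sum_{K\in\mathcal T_h}\eta_{{\rm C},K}^{\rm pos}\Big\}^{1/2}.
\end{aligned}
$$

**Remark 4.2.** For the iterates of [9], $\eta$ is exactly the estimator $\eta^{k,i}$ of [9, (46)], so (8) contains [9, Theorem 5.1]. The three terms of $\tilde\eta^2$ are computable and nonnegative, whereas $\eta_{{\rm C},K}^{\rm pos}$ can have either sign. If $\boldsymbol u_h$ is admissible and $\boldsymbol s_h=\boldsymbol u_h$, then $\tilde\eta=\eta$.

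*Proof of Theorem 4.1.* We begin with the usual residual bound. Let $\boldsymbol v\in\boldsymbol V_0$. We use (7), the Green formula, and the fact that $f_\alpha-\Pi_pf_\alpha$ has zero mean on each $K$, and then (4b) and the Cauchy–Schwarz inequality:

$$
\begin{aligned}
R(\boldsymbol v)&:=l(\boldsymbol v)+b(\boldsymbol v,\lambda_h)-a(\boldsymbol u_h,\boldsymbol v)\\
&=\sum_{K,\alpha}\Big\{(f_\alpha-\Pi_pf_\alpha,\,v_\alpha-\overline v_{\alpha,K})_K-(\mu_\alpha\nabla u_{\alpha h}+\boldsymbol\sigma_{\alpha h},\nabla v_\alpha)_K\Big\}\\
&\le\sum_{K,\alpha}(\eta_{{\rm osc},K,\alpha}+\eta_{{\rm F},K,\alpha})\,\|\mu_\alpha^{1/2}\nabla v_\alpha\|_K\ \le\ \eta_1|||\boldsymbol v|||.
\end{aligned} \tag{9}
$$

Set $\boldsymbol w:=\boldsymbol u-\boldsymbol s_h\in\boldsymbol V_0$ and $\rho:=\eta_1+\eta_{{\rm nonc},2}$. Testing (5) with $\boldsymbol s_h$ gives $a(\boldsymbol u,\boldsymbol w)\le l(\boldsymbol w)$. Also $b(\boldsymbol u,\lambda_h^{\rm pos})\ge0$, since $u_1\ge u_2$. Hence, by (9) and (6),

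$$
\begin{aligned}
a(\boldsymbol u-\boldsymbol u_h,\boldsymbol w)&\le R(\boldsymbol w)-b(\boldsymbol w,\lambda_h^{\rm neg})-b(\boldsymbol u-\boldsymbol s_h,\lambda_h^{\rm pos})\\
&\le\rho\,|||\boldsymbol w|||+b(\boldsymbol s_h,\lambda_h^{\rm pos}).
\end{aligned} \tag{10}
$$

Expand the squared norm of $\boldsymbol s_h-\boldsymbol u_h=(\boldsymbol u-\boldsymbol u_h)-\boldsymbol w$. With (10) and the inequality $2\rho t-t^2\le\rho^2$ for $t=|||\boldsymbol w|||$, we obtain

$$
\begin{aligned}
|||\boldsymbol u-\boldsymbol u_h|||^2&=\eta_{{\rm nonc},1}^2+2a(\boldsymbol u-\boldsymbol u_h,\boldsymbol w)-|||\boldsymbol w|||^2\\
&\le\eta_{{\rm nonc},1}^2+\rho^2+2b(\boldsymbol s_h,\lambda_h^{\rm pos})=\tilde\eta^2 .
\end{aligned} \tag{11}
$$

Finally, $\tilde\eta\le\eta$ because $\eta_{{\rm nonc},1}^2+\rho^2\le(\eta_{{\rm nonc},1}+\rho)^2$ and, by (6) applied to $\boldsymbol s_h-\boldsymbol u_h\in\boldsymbol V_0$,

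$$
2b(\boldsymbol s_h,\lambda_h^{\rm pos})=2b(\boldsymbol s_h-\boldsymbol u_h,\lambda_h^{\rm pos})+2b(\boldsymbol u_h,\lambda_h^{\rm pos})\le\eta_{{\rm nonc},3}+\sum_{K\in\mathcal T_h}\eta_{{\rm C},K}^{\rm pos}.\qquad\square
$$

**Remark 4.3.** The proof in [9] also contains the computation (9) and the sign argument in (10). It needs in addition, in its formulas (48)–(53):

- an auxiliary variational inequality defining the projection of $\boldsymbol u_h$ onto $\boldsymbol{\mathcal K}_g$, solved by the Lions–Stampacchia theorem;
- two inequalities comparing this projection with $\boldsymbol u$ and with $\boldsymbol s_h$;
- a splitting of the squared error into two products that are bounded separately.

The equality in (11) replaces all of these steps. It also saves a cross term, since the end of the proof shows that

$$
\eta^2-\tilde\eta^2\ge2\,\eta_{{\rm nonc},1}(\eta_1+\eta_{{\rm nonc},2}).
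$$

**Remark 4.4.** One could also avoid the projection by applying the estimate for admissible functions to $\boldsymbol s_h$ and returning to $\boldsymbol u_h$ by triangle inequalities. This gives the bound

$$
\eta_{{\rm nonc},1}+\big\{(\eta_1+\eta_{{\rm nonc},1}+\eta_{{\rm nonc},2})^2+2b(\boldsymbol s_h,\lambda_h^{\rm pos})\big\}^{1/2}.
$$

It equals $\eta+\eta_{{\rm nonc},1}$ when $\lambda_h^{\rm pos}=0$, so that route does not recover the theorem.

Since $\boldsymbol s_h$ need not be piecewise polynomial, it can be obtained for every $p$ by truncation, a familiar device for obstacle problems [18].

**Corollary 4.5.** *Let $\boldsymbol u$ solve (5), let $\boldsymbol u_h\in\boldsymbol V_g$ and $\lambda_h\in L^2(\Omega)$, and let $\boldsymbol\sigma_{1h},\boldsymbol\sigma_{2h}\in\mathbf H({\rm div},\Omega)$ satisfy (7). With $d_h:=u_{1h}-u_{2h}$,*

$$
|||\boldsymbol u-\boldsymbol u_h|||^2\le(\eta_1+\eta_{{\rm nonc},2})^2+\frac{\mu_1\mu_2}{\mu_1+\mu_2}\|\nabla d_h^{\rm neg}\|_\Omega^2+2(\lambda_h^{\rm pos},d_h^{\rm pos})_\Omega .
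$$

*Proof.* The trace of $d_h$ is $g>0$, so $d_h^{\rm neg}\in H_0^1(\Omega)$. Take

$$
\boldsymbol s_h:=\boldsymbol u_h+\frac{d_h^{\rm neg}}{\mu_1+\mu_2}\,(-\mu_2,\mu_1)\in\boldsymbol V_g .
$$

Then $s_{1h}-s_{2h}=d_h^{\rm pos}\ge0$, so $\boldsymbol s_h\in\boldsymbol{\mathcal K}_g$. Moreover, $\eta_{{\rm nonc},1}^2=\frac{\mu_1\mu_2}{\mu_1+\mu_2}\|\nabla d_h^{\rm neg}\|_\Omega^2$. The claim is now (11). $\square$

We finish with the contact force, measured as in [9] by

$$
|||\chi|||_{H_*^{-1}(\Omega)}:=\sup\big\{(\chi,\psi)_\Omega:\ \psi\in H_0^1(\Omega),\ \max(\mu_1,\mu_2)\|\nabla\psi\|_\Omega^2=1\big\}.
$$

The argument is that of [3, 9]. The result implies the bound $\eta+\eta_1$ of [9, Theorem 5.4].

**Corollary 4.6.** *Under the hypotheses of Theorem 4.1, let $\lambda\in L^2(\Omega)$ be the multiplier in (2), so that $a(\boldsymbol u,\boldsymbol v)-b(\boldsymbol v,\lambda)=l(\boldsymbol v)$ for all $\boldsymbol v\in\boldsymbol V_0$. Then*

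$$
|||\lambda-\lambda_h|||_{H_*^{-1}(\Omega)}\le\frac{\tilde\eta+\eta_1}{\sqrt2}.
$$

*Proof.* For $\psi$ as in the supremum, the pair $\boldsymbol v:=\frac12(-\psi,\psi)$ satisfies $|||\boldsymbol v|||^2\le\frac12$. By (9) and (8),

$$
(\lambda-\lambda_h,\psi)_\Omega=b(\boldsymbol v,\lambda_h-\lambda)=R(\boldsymbol v)-a(\boldsymbol u-\boldsymbol u_h,\boldsymbol v)\le(\eta_1+\tilde\eta)\,|||\boldsymbol v|||.\qquad\square
$$

## 5 Conclusions

The estimate of Dabaghi, Martin, and Vohralík follows from the standard residual bound, one test of the variational inequality, and the expansion of one square. No auxiliary problem is needed to handle the violated constraints. Since their estimator $\eta$ is recovered exactly, their separation of the error components and their stopping criteria apply unchanged. The bound $\tilde\eta$ is computed from the same reconstructions and never exceeds $\eta$; we have not measured the gain numerically.
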